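# Agnostic Learning with Membership Queries under Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership queries make parities, decision trees and DNF formulas learnable in polynomial time under the uniform distribution. These guarantees have reached few distributions with dependent coordinates, and under arbitrary distributions queries do not help an agnostic learner at all. We show that independence can be replaced by a much weaker condition: every prefix of the input reveals at most $\log B$ bits about the remaining suffix. Hidden Markov models, low-rank distributions, graphical models of bounded treewidth and inverse-square Ising chains all satisfy it with polynomial $B$. We give a framework, SpanLearn, and two algorithms that reach error $\mathrm{opt}+\varepsilon$ in time $\mathrm{poly}(n,B,1/\varepsilon)$. The first learns halfspaces, parities and polynomial-size decision trees under an unknown distribution, accessed by conditional samples. The second learns all polynomial-width ordered branching programs under a known distribution. Both learn DNF formulas and intersections of polynomially many halfspaces in the realizable case. Unless noisy parities can be learned efficiently from random examples, the dependence on $B$ must be at least nearly linear, and ordinary samples cannot replace conditional ones.

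## 1 Introduction

An agnostic learner must predict an arbitrary Boolean function almost as well as the best member of a fixed class. Under the uniform distribution, membership queries make this possible in polynomial time for parities and decision trees (Goldreich and Levin 1989; Gopalan, Kalai, and Klivans 2008). They also make DNF formulas learnable in the realizable case (Jackson 1997). In the distribution-free agnostic model, by contrast, they give no advantage (Feldman 2009). This leaves open how much dependence among the coordinates a polynomial-time query learner can tolerate.

Existing answers have two limitations. (a) They rely on an orthonormal basis in which the target has a short expansion. Such bases are known for product distributions and for tree models with weak edges (Heidari and Khardon 2025), but not for hidden Markov models (HMMs). (b) For halfspaces, the published running times for error $\mathrm{opt}+\varepsilon$ are exponential in a power of $1/\varepsilon$, even with independent coordinates and queries (Diakonikolas et al. 2024).

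We use no fixed basis. Our framework, SpanLearn, forms queries by joining a random prefix to a suffix drawn from a small mixture of conditional laws. It sweeps through the coordinates and keeps polynomially many features of the prefix read so far. The difficulty is stability. At each cut between prefix and suffix, passing to independent prefixes and suffixes costs a factor of at least $B$, so a direct analysis loses $B^n$. We give two ways to avoid this loss.

- **SpanLearn-PS** keeps a principal subspace, measured under the law of the prefix. It is stable against functions computed by products of contractions, which include scaled halfspaces. Its hypothesis needs no access to the distribution.
- **SpanLearn-RR** runs a separate ridge regression for every suffix, so that all steps are contractions in one Hilbert space. The exponentially many regressions are evaluated implicitly. It is stable against every function that has a short decomposition at each cut.

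Our contributions are the following.

- We obtain fully polynomial agnostic query learning of halfspaces, parities and decision trees under every distribution with logarithmic leakage across cuts, from conditional samples (Theorem 6).
- For known distributions, we extend this to all ordered branching programs (Theorem 7).
- If the leakage condition fails with probability $\eta$, both algorithms pay only an additive $\eta$ in error, whatever the length $n$.
- We give reductions showing that the polynomial dependence on $B$ and the conditional access are both needed (Theorem 8).

## 2 Related Work

The closest work is that of Heidari and Khardon (2025). They extend the algorithm of Kushilevitz and Mansour (1993) to a basis built from a Bayesian network. With it they learn DNF formulas on tree networks in which a parent shifts the conditional mean of a child by less than $1/2$. They also show that their bound on the spectral norm fails without such restrictions. Our results apply to all tree networks, to bounded treewidth and to HMMs, and they cover halfspaces as well. The program of extending uniform-distribution learning to Markov random fields was set out by Kanade and Mossel (2015).

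Polynomial regression learns halfspaces agnostically in time $n^{\mathrm{poly}(1/\varepsilon)}$ under product distributions (Kalai et al. 2008; Blais, O'Donnell, and Wimmer 2010). With queries, Diakonikolas et al. (2024) obtain $\mathrm{poly}(n)2^{\mathrm{poly}(1/\varepsilon)}$ under the Gaussian. Gopalan, Klivans, and Meka (2012) learn functions of a constant number of halfspaces under the uniform distribution, with noiseless queries. The algorithm of Angluin (1987) learns automata under any distribution, but also needs exact labels.

Conditional samples were used by Kakade et al. (2023) and Liu and Moitra (2025) to learn low-rank distributions. We take two devices from the latter paper: simulating probabilities from samples, and using a mixture of conditional laws as a reference measure. Our distributions can have exponential rank, and we do not learn them.

For product distributions, the sweep of Section 4.2 is essentially a sampled tensor-train SVD (Oseledets 2011). Bakshi et al. (2025) use such a sweep for agnostic tomography of matrix product states. The feature selection in Section 4.3 adapts the energy argument of Frieze and Kannan (1999). The outer loop is distribution-specific agnostic boosting (Kalai and Kanade 2009; Feldman 2010). Our reductions follow the ideas of Feldman (2009); see also Lange and Qiao (2025).

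## 3 Problem Settings

Let $D$ be a distribution on $\{0,1\}^n$, and let $f:\{0,1\}^n\to\{\pm1\}$ be arbitrary. At cut $t\in\{0,\dots,n\}$ we write a string as $y=xz$, with prefix $x=y_{\le t}$ and suffix $z=y_{>t}$. Let $\mu_t$ be the law of the prefix, and $D(z\mid x)$ the conditional law of the suffix.

The learner may query $f$. It also has one of two oracles, each defined on prefixes of positive probability.

- A *conditional sampler* returns a random next bit.
- A *probability oracle* returns the probability that the next bit is 1.

The second oracle lets us sample and evaluate $\mu_t$ and $D(\cdot\mid x)$. It is available, for example, when $D$ is a known HMM. Oracle calls and real arithmetic have unit cost. Unmarked norms are Euclidean or operator norms, and $\mathrm{sign}(0)=1$.

**Definition 1 (Spanned distribution).** For $B\ge1$, $D$ is *$(B,\eta)$-spanned* if there are distributions $\pi_t$ on suffixes such that, with probability at least $1-\eta$ over $y\sim D$,
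$$D(y_{>t}\mid y_{\le t})\le B\,\pi_t(y_{>t})\quad\text{for all }t. \tag{1}$$

For $\eta=0$, the least value of $\log B$ is the largest maximal leakage from a prefix to its suffix (Issa, Wagner, and Kamath 2020). Product distributions have $B=1$. The condition concerns one cut at a time, so $D$ may be nearly singular with respect to every product distribution.

**Definition 2 (Comparator classes).** The class $\mathcal A$ consists of the functions
$$g(y)=q_1^\top A_{n,y_n}\cdots A_{1,y_1}q_0,$$
where the real vectors and matrices have any finite dimension and norm at most 1. The class $\mathcal B$ consists of the functions that, at every cut, are convex combinations of products $a(x)b(z)$ with $|a|,|b|\le1$.

For $\mathcal C\in\{\mathcal A,\mathcal B\}$ and $W\ge1$, define
$$\mathrm{err}(h)=\Pr_D[h\ne f],\qquad \mathrm{opt}(W\mathcal C)=\inf_{g\in W\mathcal C,\ |g|\le1}\tfrac12\,\mathbb E_D|f-g|.$$
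For Boolean $g$, the quantity in the infimum is $\mathrm{err}(g)$. We call $f$ *$W\mathcal C$-separable* if $fg\ge1$ everywhere for some $g\in W\mathcal C$. The learner is given $B$, $W$ and $\varepsilon\in(0,1)$. Section 5 bounds $B$ and $W$ for concrete families.

## 4 Algorithms and Theoretical Analysis

We describe the framework first, then its two instances, and then the guarantees. The descriptions use a probability oracle. The proof of Theorem 6 replaces it with a conditional sampler.

### 4.1 General SpanLearn Algorithm Framework

Draw $m=\lceil20nB/\varepsilon\rceil$ strings $y^1,\dots,y^m$ from $D$ and set
$$\nu_t=\frac1m\sum_{i=1}^mD(\cdot\mid y^i_{\le t}),$$
$$\mathcal G=\{y:\ D(y)>0,\ \ D(y_{>t}\mid y_{\le t})\le m\,\nu_t(y_{>t})\text{ for all }t\}.$$
Let $w_t(xz)=D(z\mid x)/\nu_t(z)$ on $\mathcal G$, and $w_t=0$ elsewhere. The measure $R=D\mathbf 1_{\mathcal G}$ then factors at every cut as
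$$R(xz)=w_t(xz)\,\mu_t(x)\,\nu_t(z),\qquad 0\le w_t\le m. \tag{2}$$
All these quantities are computable in polynomial time. We write $\|\varphi\|_R^2=\sum_yR(y)\varphi(y)^2$.

**Definition 3 (Summary).** A *residual* is a function $\varphi:\{0,1\}^n\to[-1,1]$ that vanishes outside $\mathcal G$. A vector-valued map $\Phi$ is an *$\alpha$-summary* of $\varphi$ for $\mathcal C$ if $\mathbb E_D[\Phi\Phi^\top]\preceq I$ and
$$|\mathbb E_D[\varphi g]|\le2\,\|\mathbb E_D[\varphi\Phi]\|+\alpha\qquad\text{for all }g\in\mathcal C.$$

**Algorithm 1: SpanLearn.** Set $\alpha=\varepsilon/(20W)$ and $H=0$. Repeat the following steps.

1. Let $h=\mathrm{sign}(H)$, let $p$ be $H$ clipped to $[-1,1]$, and let $\varphi=\frac12(f-p)\mathbf 1_{\mathcal G}$.
2. Compute an $\alpha$-summary $\Phi$ of $\varphi$, and put $\Phi'=(\Phi,h)/\sqrt2$.
3. From fresh samples, compute an estimate $\hat v$ of $v=\mathbb E_D[\varphi\Phi']$ with error at most $\alpha/4$.
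4. If $\|\hat v\|\le\alpha$, return $h$. Otherwise set $H\leftarrow H+2\hat v^\top\Phi'$.

The function $f$ is accessed only through $\varphi$, so every membership query lies in the support of $D$. It remains to implement Step 2.

### 4.2 SpanLearn with Principal Subspaces (SpanLearn-PS)

Set $\tau=\alpha/(4n)$, $r=\lceil3m/\tau^2\rceil$, $L=r/\tau^2$ and $\lambda=1/(4n)$. Starting from $\Phi_0=1$, do the following for $t=1,\dots,n$.

1. **Extend.** For $x\in\{0,1\}^t$, with $\Phi_{t-1}$ evaluated at $x_{<t}$, let
$$\Psi_t(x)=\mathbf 1\{\|\Phi_{t-1}\|^2\le L\}\begin{pmatrix}(1-x_t)\Phi_{t-1}\\ x_t\Phi_{t-1}\end{pmatrix}.$$
2. **Whiten.** Estimate $G_t=\mathbb E_{\mu_t}[\Psi_t\Psi_t^\top]$ within $\lambda$ by an empirical mean $\hat G_t$. Put $M_t=\hat G_t+\lambda I$ and $\Xi_t=M_t^{-1/2}\Psi_t$.
3. **Query.** Let $k_t(z)=\mathbb E_{x\sim\mu_t}[(w_t\varphi)(xz)\,\Xi_t(x)]$ and $K_t=\mathbb E_{\nu_t}[k_tk_t^\top]$. Estimate $K_t$ within $\tau^2/3$ by the symmetrized empirical mean $\hat K_t$ of
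$$(w_t\varphi)(xz)\,(w_t\varphi)(x'z)\,\Xi_t(x)\Xi_t(x')^\top,$$
with $x,x'\sim\mu_t$ and $z\sim\nu_t$ independent.
4. **Compress.** Let the columns of $U_t$ be the top $r$ orthonormal eigenvectors of $\hat K_t$, or all of them if there are fewer. Put $\Phi_t=U_t^\top\Xi_t$.

The output $\Phi_n$ is computed from the stored matrices alone.

### 4.3 SpanLearn with Ridge Regressions (SpanLearn-RR)

A branching program can merge states, so its transition matrices need not be contractions. To handle such programs, we let the compression depend on the suffix.

At cut $t$ we keep a list $u_t(x)$ of $\pm1$ features of the prefix. Set $u_0=1$ and $c_0=\varphi_0=\varphi$. For $t\ge1$, define
$$c_t(z)=\arg\min_c\ \mathbb E_{x\sim\mu_t}\Big[w_t(xz)\big(\varphi_{t-1}(xz)-u_t(x)^\top c\big)^2\Big]+\|c\|^2, \tag{3}$$
$$\varphi_t(xz)=u_t(x)^\top c_t(z).$$
Solving this recursion directly takes exponential time. We use instead the randomized estimates $\tilde c_t(z)$ of Lemma 4.

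Features are selected with the following theorem of Alon and Naor (2006). There are an absolute constant $\kappa\in(0,1)$ and a polynomial-time algorithm that, given a real matrix $Q$, finds a sign vector $\sigma$ with $\|Q\sigma\|_1\ge\kappa\max_{\sigma'}\|Q\sigma'\|_1$, where $\sigma'$ ranges over sign vectors.

Set $\tau=\kappa\alpha/(6n)$, and let $N$ be a sufficiently large polynomial. For $t=1,\dots,n$, start with $u_t=(1)$ and repeat the following steps.

1. Build the estimators $\tilde c_{t-1}$ and $\tilde c_t$ of Lemma 4(a), with $\zeta=\tau/(8\sqrt m)$.
2. Draw $z_1,\dots,z_N\sim\nu_t$. Store estimates $\tilde c_{t-1}(0z_i)$, $\tilde c_{t-1}(1z_i)$ and $\tilde c_t(z_i)$, using independent randomness for each $i$. They define
$$F_i(x)=w_t(xz_i)\big[u_{t-1}(x_{<t})^\top\tilde c_{t-1}(x_tz_i)-u_t(x)^\top\tilde c_t(z_i)\big].$$
For a sign vector $\sigma$, write $F_\sigma=N^{-1}\sum_i\sigma_iF_i$.
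3. Draw $x^1,\dots,x^N\sim\mu_t$. Find $\sigma$ whose score $s=N^{-1}\sum_j|F_\sigma(x^j)|$ is at least $\kappa$ times the largest possible score.
4. If $s\le2\tau$, move to the next cut. Otherwise append $\mathrm{sign}(F_\sigma)$ to $u_t$.

The output is the map $\Phi$ of Lemma 4(b), with $\zeta=\alpha/2$.

### 4.4 Theoretical Analysis

All proofs are in the Appendix. The first lemma shows that the sampled prefixes cover almost all of $D$.

**Lemma 1.** *If $D$ is $(B,\eta)$-spanned, then $D(\mathcal G^c)\le\eta+\varepsilon/2$ with probability at least $0.9$.*

The second reduces learning to computing summaries.

**Lemma 2.** *Suppose Steps 2 and 3 of Algorithm 1 always succeed, with summaries for $\mathcal C$. Then the algorithm makes at most $1/(2\alpha^2)$ updates, and*
$$\mathrm{err}(h)\le\mathrm{opt}(W\mathcal C)+D(\mathcal G^c)+\varepsilon/2.$$
*If $f$ is $W\mathcal C$-separable, the bound holds without the term $\mathrm{opt}(W\mathcal C)$.*

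The next three lemmas assume query access to a residual $\varphi$.

**Lemma 3.** *In time $\mathrm{poly}(n,m,1/\alpha,1/\delta)$, the procedure of Section 4.2 returns an $\alpha$-summary for $\mathcal A$ with probability at least $1-\delta$.*

**Lemma 4.** *Fix lists $u_1,\dots,u_t$ of at most $r$ features each, and let $\zeta,\delta\in(0,1)$. With probability at least $1-\delta$, a preprocessing step produces the following.*

*(a) A randomized estimator $\tilde c_t$ with*
$$\sum_{x,z}R(xz)\,\mathbb E\big(u_t(x)^\top\tilde c_t(z)-\varphi_t(xz)\big)^2\le\zeta^2.$$

*(b) If $t=n$, a map $\Phi$ of dimension at most $r$, computed without calls to $\varphi$, with*
$$\mathbb E_D[\Phi\Phi^\top]\preceq I,\qquad \|\varphi_n\|_R\le2\|\mathbb E_D[\varphi\Phi]\|+\zeta.$$

*The preprocessing and each evaluation use $\mathrm{poly}(n,m,r,1/\zeta,1/\delta)$ operations and feature evaluations.*

**Lemma 5.** *In time $\mathrm{poly}(n,m,1/\alpha,1/\delta)$, the procedure of Section 4.3 returns an $\alpha$-summary for $\mathcal B$ with probability at least $1-\delta$. The summary can be evaluated in polynomial time with the probability oracle alone.*

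These lemmas give the two main results.

**Theorem 6.** *Let $D$ be an unknown $(B,\eta)$-spanned distribution. Given membership queries and a conditional sampler, SpanLearn-PS runs in time $\mathrm{poly}(n,B,W,1/\varepsilon)$. With probability at least $2/3$, it returns $h$ with*
$$\mathrm{err}(h)\le\mathrm{opt}(W\mathcal A)+\eta+\varepsilon.$$
*If $f$ is $W\mathcal A$-separable, the bound is $\eta+\varepsilon$. The hypothesis is evaluated in polynomial time without any oracle.*

**Theorem 7.** *Let $D$ be $(B,\eta)$-spanned. Given membership queries and a probability oracle, SpanLearn-RR runs in time $\mathrm{poly}(n,B,W,1/\varepsilon)$. With probability at least $2/3$, it returns $h$ with*
$$\mathrm{err}(h)\le\mathrm{opt}(W\mathcal B)+\eta+\varepsilon.$$
*If $f$ is $W\mathcal B$-separable, the bound is $\eta+\varepsilon$. The hypothesis is evaluated in polynomial time from the next-bit probabilities of $D$, without access to $f$.*

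Repetition and validation raise the success probability to $1-\delta$ at a cost polynomial in $\log(1/\delta)$. The last theorem shows that two features of these results cannot be removed.

**Theorem 8.** *Let $\mathcal K$ be a class of Boolean functions with $\log|\mathcal K|\le\mathrm{poly}(n)$, such as halfspaces or parities. Consider learners whose hypotheses use no oracle.*

*(a) Suppose $\mathcal K$ is agnostically learnable under all $(B,0)$-spanned distributions in time $\mathrm{poly}(n,B,1/\varepsilon)$, using any of the oracles above. Suppose also that the hypotheses have $\mathrm{poly}(n,1/\varepsilon)B^{1-\gamma}$ bits for a constant $\gamma>0$. Then $\mathcal K$ is agnostically learnable in polynomial time under all distributions, from random examples.*

*(b) Suppose $\mathcal K$ is agnostically learnable in polynomial time under all $(3,0)$-spanned distributions, from membership queries and unconditional samples. Then $\mathcal K$ is agnostically learnable in polynomial time under the uniform distribution, from random examples.*

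For parities, either conclusion gives a polynomial-time algorithm for learning parity with noise. Part (a) applies in particular to any learner that uses $\mathrm{poly}(n,1/\varepsilon)B^{1-\gamma}$ bit operations.

## 5 Applications

A function or distribution has *rank at most $S$* if its prefix-by-suffix matrix has rank at most $S$ at every cut. An HMM with $S$ states and a mixture of $S$ product distributions both have rank at most $S$. So does a width-$S$ branching program that reads $y_1,\dots,y_n$ in order.

**Proposition 9.**

*(a) A distribution of rank at most $S$ is $(S,0)$-spanned.*

*(b) A distribution that factors over a graph of treewidth $k$ is $((2n)^{k+1},0)$-spanned, in a variable order computable from the graph in time $n^{O(k)}$.*

*(c) Let $D(y)\propto\exp(\sum_A\theta_A(y_A))$. Suppose that at each cut $\sum_A\|\theta_A\|_\infty\le\beta$, where the sum is over sets $A$ meeting both sides. Then $D$ is $(e^{2\beta},0)$-spanned.*

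*(d) If $D$ is $(B,\eta)$-spanned and $\mathrm{TV}(D,D')\le\xi$, then $D'$ is $(4B,\eta+4\xi)$-spanned.*

Part (c) needs no bound on the rank. For example, an Ising chain with arbitrary fields and couplings $|J_{ij}|\le c/(i-j)^2$ has $\beta\le c(1+\ln n)$, and so $B\le(en)^{2c}$.

**Proposition 10.** *The following bounds on $W$ hold.*

| Functions | Property | $W$ |
|---|---|---|
| Parities and conjunctions | in $W\mathcal A$ | $1$ and $3$ |
| Decision trees with $s$ leaves | in $W\mathcal A$ | $s$ |
| Halfspaces with arbitrary weights | in $W\mathcal A$ | $O(n\log n)$ |
| Boolean functions of $k$ halfspaces | in $W\mathcal A$ | $O(n\log n)^k$ |
| DNF formulas with $s$ terms | $W\mathcal A$-separable | $2s+1$ |
| Intersections of $k$ halfspaces | $W\mathcal A$-separable | $O(kn\log n)$ |
| $[-1,1]$-valued functions of rank at most $S$ | in $W\mathcal B$ | $S$ |
| All of $\mathcal A$ | in $W\mathcal B$ | $2$ |

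For instance, let $D$ be any unknown HMM with $S$ states. With membership queries and conditional samples, halfspaces are agnostically learnable in time $\mathrm{poly}(n,S,1/\varepsilon)$. DNF formulas with $k$ terms and intersections of $k$ halfspaces are learnable in time $\mathrm{poly}(n,S,k,1/\varepsilon)$. No mixing, observability or minimum-probability assumption is needed.

## 6 Conclusion

Polynomial-time agnostic learning with queries extends to every distribution with logarithmic leakage across cuts, given conditional access to it. Under the hardness of noisy parities, the cost of halving that restriction cannot be avoided in general: the running time must grow polynomially in $B$. Our learners are improper, take the variable order as given, and have large polynomial running times. It remains open whether general branching programs can be learned under an unknown spanned distribution with a hypothesis that uses no oracle.

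## Appendix

### A Proof of Lemma 1

The condition defining $\mathcal G$ always holds at cuts $0$ and $n$. Fix another cut $t$. Let $y^0\sim D$ be independent of $y^1,\dots,y^m$, and put $d_i=D(\cdot\mid y^i_{\le t})$.

The probability that $y^0$ satisfies (1) but violates the condition at cut $t$ is at most
$$\mathbb E\sum_zd_0(z)\,\mathbf 1\Big\{\sum_{i\ge1}d_i(z)<d_0(z)\le B\pi_t(z)\Big\}\le B\sum_z\pi_t(z)\Pr\Big[d_0(z)>\max_{i\ge1}d_i(z)\Big].$$
The $d_i$ are exchangeable, so this is at most $B/(m+1)$.

Summing over cuts, the strings that satisfy (1) and lie outside $\mathcal G$ have expected mass at most $nB/m\le\varepsilon/20$. Markov's inequality finishes the proof. $\square$

### B Proof of Lemma 2

For a vector $(\theta,\theta_0)$, the $L^2(D)$ norm of $\theta^\top\Phi+\theta_0h$ is at most $\|\theta\|+|\theta_0|$. Hence $\mathbb E_D[\Phi'\Phi'^\top]\preceq I$.

Let $\ell(a)=a^2/2$ for $|a|\le1$, and $\ell(a)=|a|-1/2$ otherwise. Define
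$$\mathcal L(H)=\sum_yR(y)\big(\ell(H(y))-f(y)H(y)+\tfrac12\big).$$
Then $\mathcal L\ge0$ and $\mathcal L(0)\le1/2$. The derivative $\ell'$ is the clipping map, which is 1-Lipschitz. So an update $\Delta=2\hat v^\top\Phi'$ satisfies
$$\mathcal L(H+\Delta)-\mathcal L(H)\le-2\mathbb E_D[\varphi\Delta]+\tfrac12\mathbb E_D[\Delta^2]\le-4\hat v^\top v+2\|\hat v\|^2.$$
At an update, $\|\hat v\|>\alpha$ and $\|\hat v-v\|\le\alpha/4$, so $\hat v^\top v\ge\frac34\|\hat v\|^2$. The potential therefore falls by at least $\alpha^2$. This bounds the number of updates.

At termination $\|v\|\le5\alpha/4$, so $\|\mathbb E_D[\varphi\Phi]\|\le2\alpha$ and $|\mathbb E_D[\varphi h]|\le2\alpha$. By Definition 3, $|\mathbb E_D[\varphi g]|\le5W\alpha$ for every $g\in W\mathcal C$.

If $|g|\le1$, then $p(g-h)\le0$. Hence $f(g-h)\le2\varphi(g-h)$ on $\mathcal G$, and
$$\mathrm{err}(h)-\tfrac12\mathbb E_D|f-g|=\tfrac12\mathbb E_D[f(g-h)]\le7W\alpha+D(\mathcal G^c).$$
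If instead $fg\ge1$, then on $\mathcal G$ we have $\mathbf 1\{h\ne f\}\le|f-p|\le(f-p)g=2\varphi g$. Thus $\mathrm{err}(h)\le10W\alpha+D(\mathcal G^c)$. Both claims follow from $10W\alpha=\varepsilon/2$. $\square$

### C Proof of Lemma 3

The vectors $\Psi_t$ and $\Xi_t$ have dimension at most $2r$, with $\|\Psi_t\|^2\le L$ and $\|\Xi_t\|^2\le L/\lambda$. Also $|w_t\varphi|\le m$. By Hoeffding's inequality, polynomially many fresh samples make all estimates accurate with probability $1-\delta$. We condition on this event.

**The discarded subspace.** We have $G_t\preceq M_t\preceq G_t+2\lambda I$. It follows that $\mathbb E[\Xi_t\Xi_t^\top]\preceq I$ and $\mathbb E[\Phi_t\Phi_t^\top]\preceq I$.

By Cauchy–Schwarz, $(\theta^\top k_t(z))^2\le\mathbb E_x[w_t(xz)^2]$ for every unit vector $\theta$. With (2), this gives $\operatorname{tr}K_t\le m$.

Let $\Pi_t=I-U_tU_t^\top$. Either $\Pi_t=0$, or Weyl's inequality applies. In both cases
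$$\|\Pi_tK_t\Pi_t\|\le m/r+2\tau^2/3\le\tau^2. \tag{4}$$

**Tracking a comparator.** Fix $g\in\mathcal A$. Define $\Theta_0=q_0$ and
$$\Theta_t'=\big[A_{t,0}\Theta_{t-1},\ A_{t,1}\Theta_{t-1}\big]M_t^{1/2},\qquad\Theta_t=\Theta'_tU_t.$$
By construction,
$$\Theta'_t\,\Xi_t(x)=\mathbf 1\{\|\Phi_{t-1}\|^2\le L\}\,A_{t,x_t}\Theta_{t-1}\Phi_{t-1}. \tag{5}$$
Each $A_{t,o}$ is a contraction, and $\mu_{t-1}$ is a marginal of $\mu_t$. Using $M_t\preceq G_t+2\lambda I$, we obtain
$$\|\Theta_t\|_F^2\le\|\Theta'_t\|_F^2\le\mathbb E\|\Theta_{t-1}\Phi_{t-1}\|^2+4\lambda\|\Theta_{t-1}\|_F^2\le(1+1/n)\|\Theta_{t-1}\|_F^2.$$
All these Frobenius norms are therefore at most $\sqrt e<2$. The weights $w_t$ do not enter this bound.

**Telescoping.** Let $\beta_t(y_{>t})^\top=q_1^\top A_{n,y_n}\cdots A_{t+1,y_{t+1}}$, so that $\|\beta_t\|\le1$. Put
$$e_t=\mathbb E_D[\varphi\,\beta_t^\top\Theta_t\Phi_t],\qquad e'_t=\mathbb E_D[\varphi\,\beta_t^\top\Theta'_t\Xi_t].$$
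Then $e_0=\mathbb E_D[\varphi g]$ and $|e_n|\le2\|\mathbb E_D[\varphi\Phi_n]\|$.

Markov's inequality gives $\Pr[\|\Phi_{t-1}\|^2>L]\le r/L=\tau^2$. By (5) and Cauchy–Schwarz, $|e_{t-1}-e'_t|\le2\tau$.

Since $\varphi$ vanishes outside $\mathcal G$, (2) and (4) give
$$|e'_t-e_t|=\big|\mathbb E_{z\sim\nu_t}[\beta_t(z)^\top\Theta'_t\Pi_tk_t(z)]\big|\le\sqrt{\operatorname{tr}\big(\Theta'_t\Pi_tK_t\Pi_t\Theta_t'^\top\big)}\le2\tau.$$
Summing over $t$ yields $|e_0-e_n|\le4n\tau=\alpha$. $\square$

### D Proof of Lemma 4

For $t=0$, take $\tilde c_0=\varphi$. Assume from now on that $t\ge1$.

**The regressions as contractions.** For $1\le j\le t$, let
$$G_j(z)=\mathbb E_{x\sim\mu_j}[w_j(xz)u_j(x)u_j(x)^\top],\qquad M_j(z)=G_j(z)+I,$$
and set $M_0=1$. For $0\le j\le t$, let $V_j(z)$ be the matrix whose row $x$ is
$$\sqrt{w_j(xz)\mu_j(x)}\;u_j(x)^\top M_j(z)^{-1/2}.$$
Let $V_j=\bigoplus_zV_j(z)$. Since $G_j\preceq M_j$ and $w_0=\mathbf 1_{\mathcal G}$, we have $\|V_j\|\le1$.

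Put $\psi_j=\varphi_j\sqrt R$ and $b_j(z)=\sqrt{\nu_j(z)}\,M_j(z)^{1/2}c_j(z)$. The normal equations of (3) are $M_j(z)c_j(z)=\mathbb E_x[w_ju_j\varphi_{j-1}]$. Together with (2), they give
$$b_0=\psi_0,\qquad b_j=V_j^\top\psi_{j-1},\qquad\psi_j=V_jb_j.$$
As $0\preceq V_jV_j^\top\preceq I$, it follows that
$$\|\varphi_j\|_R\le\|b_j\|\le\|\varphi_{j-1}\|_R\le1,\qquad\|\varphi_{j-1}-\varphi_j\|_R\le1. \tag{6}$$

Thus $b_t=T_t\cdots T_1\psi_0$, where each $T_j=V_j^\top V_{j-1}$ is a contraction. Explicitly, $(T_jb)(z)=\sum_{o\in\{0,1\}}T_j(o,z)\,b(oz)$, with
$$T_j(o,z)=M_j(z)^{-1/2}\,C_j(o,z)\,M_{j-1}(oz)^{-1/2},$$
$$C_j(o,z)=\mathbb E_{x\sim\mu_{j-1}}\Big[\sqrt{w_j(xoz)\,w_{j-1}(xoz)\,D(o\mid x)}\;u_j(xo)\,u_{j-1}(x)^\top\Big].$$

**Preprocessing.** Every entry of $G_j(z)$ and $C_j(o,z)$ is the mean of a computable variable bounded by $m$, under a law that does not depend on $z$. Store one fresh sample from $D$, and use hats for the matrices formed from its empirical means. These matrices are computed on demand, without calls to $\varphi$.

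There are $O(2^nr^2)$ entries in all, so Hoeffding's inequality and a union bound control all of them with a polynomial sample size. The map $M\mapsto M^{-1/2}$ is $\frac12$-Lipschitz in operator norm on $M\succeq I$, and $\|G_j\|,\|C_j\|\le rm$. Also, $T_j$ is block diagonal in $z$. Hence, for any $\xi\le1/(2n)$, a sample of size $\mathrm{poly}(n,m,r,1/\xi,1/\delta)$ ensures with probability $1-\delta$ that
$$\|\hat T_j-T_j\|\le\xi,\qquad\|M_j(z)^{1/2}\hat M_j(z)^{-1/2}-I\|\le\xi\qquad\text{for all }j,z.$$

On this event, every product of consecutive $\hat T_j$ has norm at most $(1+\xi)^n\le2$. Telescoping shows that $\hat b_t=\hat T_t\cdots\hat T_1\psi_0$ satisfies $\|\hat b_t-b_t\|\le2n\xi$.

For $y=xz$, define the vector
$$P(y)=\hat T_t(y_t,y_{>t})\,\hat T_{t-1}(y_{t-1},y_{>t-1})\cdots\hat T_1(y_1,y_{>1}).$$
It is a product of $t$ small matrices, so it is computable in polynomial time. We have $\hat b_t(z)=\sum_xP(xz)\psi_0(xz)$. For fixed $z$, the vectors $P(xz)$ are the columns of a block of $\hat T_t\cdots\hat T_1$. Therefore
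$$\sum_xP(xz)P(xz)^\top\preceq4I. \tag{7}$$

**Part (a).** Given $z$, let $Y(z)$ be the mean of $N'$ independent copies of
$$P(xz)\,\varphi(xz)\sqrt{w_t(xz)/\mu_t(x)},\qquad x\sim\mu_t.$$
Return $\tilde c_t(z)=\hat M_t(z)^{-1/2}Y(z)$.

If $\nu_t(z)>0$, each copy has mean $\hat b_t(z)/\sqrt{\nu_t(z)}$. By (7), its second moment is at most $4rm$. Suffixes with $\nu_t(z)=0$ carry no $R$-mass.

Since $G_t\preceq M_t$, the square root of the error in (a) is at most
$$\Big(\mathbb E_{z\sim\nu_t}\mathbb E\big\|M_t(z)^{1/2}\tilde c_t(z)-b_t(z)/\sqrt{\nu_t(z)}\big\|^2\Big)^{1/2}\le(1+\xi)\Big(\sqrt{4rm/N'}+2n\xi\Big)+\xi.$$
This is at most $\zeta$ for $\xi=\zeta/(10n)$ and $N'\ge64rm/\zeta^2$.

**Part (b).** Put $\Phi(y)=P(y)/(2\sqrt{D(y)})$ on the support of $D$, and $\Phi=0$ elsewhere. By (7), $\mathbb E_D[\Phi\Phi^\top]\preceq I$. Moreover $2\mathbb E_D[\varphi\Phi]=\hat b_n$. By (6),
$$\|\varphi_n\|_R\le\|b_n\|\le2\|\mathbb E_D[\varphi\Phi]\|+\zeta.\qquad\square$$

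### E Proof of Lemma 5

We use one standard bound. For i.i.d. elements $X_i$ of a Hilbert space, symmetrization and the contraction principle (Ledoux and Talagrand 1991) give
$$\mathbb E\sup_{\|a\|\le1}\Big|\frac1N\sum_{i=1}^N|\langle X_i,a\rangle|-\mathbb E|\langle X_1,a\rangle|\Big|\le4\sqrt{\mathbb E\|X_1\|^2/N}. \tag{8}$$

**One iteration.** At cut $t$, let $F(x,z)=w_t(xz)(\varphi_{t-1}-\varphi_t)(xz)$. For a prefix function $a$ with $|a|\le1$, put
$$\mathrm{val}(a)=\mathbb E_{z\sim\nu_t}|\langle F(\cdot,z),a\rangle|.$$
Inner products and norms of prefix functions are taken in $L^2(\mu_t)$.

By (2) and (6), $\mathbb E\|F(\cdot,z)\|^2\le m$. Condition on successful preprocessing. The $F_i$ are then i.i.d., and Lemma 4(a) with $w_t\le m$ gives
$$\mathbb E\|F_i-F(\cdot,z_i)\|^2\le4m\zeta^2=(\tau/4)^2.$$
In particular, $\mathbb E\|F_i\|^2\le4m$.

Apply (8) first to the $F_i$. Then apply it, conditionally on them, to the vectors $(F_i(x^j))_{i\le N}$ with the normalized inner product on $\mathbb R^N$. By Markov's inequality, for polynomial $N$ the following hold except with any prescribed inverse-polynomial probability:
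$$\Big|\frac1N\sum_i|\langle F_i,a\rangle|-\mathrm{val}(a)\Big|\le\frac\tau2\quad\text{for all }|a|\le1,$$
$$\Big|\frac1N\sum_j|F_\sigma(x^j)|-\mathbb E_{\mu_t}|F_\sigma|\Big|\le\frac\tau2\quad\text{for all }\sigma.$$

Both $\max_aN^{-1}\sum_i|\langle F_i,a\rangle|$ and $\max_\sigma\mathbb E|F_\sigma|$ equal $\max_{a,\sigma}\langle F_\sigma,a\rangle$. Also, for $a=\mathrm{sign}(F_\sigma)$ we have $N^{-1}\sum_i|\langle F_i,a\rangle|\ge\mathbb E|F_\sigma|$. The selected $\sigma$ and its score therefore satisfy
$$\max_a\mathrm{val}(a)\le s/\kappa+\tau,\qquad\mathrm{val}(\mathrm{sign}F_\sigma)\ge s-\tau. \tag{9}$$

**Number of iterations.** Let $J$ be the minimum in (3), averaged over $z\sim\nu_t$. Then $0\le J\le\|\varphi_{t-1}\|_R^2\le1$.

When a feature $a$ is appended, keep the old coefficients and optimize only the new one. For each $z$, this lowers the objective by at least $\langle F(\cdot,z),a\rangle^2/(m+1)$. By (9) and Jensen's inequality, $J$ falls by at least $\tau^2/(m+1)$.

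Each list thus has at most $r=1+(m+1)/\tau^2$ entries, and the procedure aborts if this bound is exceeded. A union bound over at most $nr$ iterations and the final preprocessing keeps the failure probability below $\delta$.

Each new feature is computed from stored vectors, the weights $w_t(xz_i)$, and earlier features evaluated at $x$ or $x_{<t}$. Evaluating the features in their order of creation therefore takes polynomial total time.

**The summary.** When cut $t$ ends, (9) gives $\max_a\mathrm{val}(a)\le3\tau/\kappa=\alpha/(2n)$. By (2) and the definition of $\mathcal B$, every $g\in\mathcal B$ satisfies
$$\Big|\sum_yR(y)(\varphi_{t-1}-\varphi_t)(y)\,g(y)\Big|\le\frac{\alpha}{2n}.$$
Sum over $t$, and use $|g|\le1$ and Lemma 4(b). This gives
$$|\mathbb E_D[\varphi g]|\le\|\varphi_n\|_R+\alpha/2\le2\|\mathbb E_D[\varphi\Phi]\|+\alpha.\qquad\square$$

### F Proof of Theorems 6 and 7

First assume a probability oracle, and stop Algorithm 1 after $1+1/(2\alpha^2)$ rounds. The second moment of $\|\varphi\Phi'\|$ is at most the dimension of $\Phi'$. By Chebyshev's inequality, Step 3 needs polynomially many samples.

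Choose the failure probabilities of all calls to Steps 2 and 3 so that they sum to at most $0.1$. Lemmas 1 and 2, with Lemma 3 or Lemma 5, then give the stated error bounds with probability at least $0.8$.

A summary never calls $\varphi$ when it is evaluated. The hypothesis is therefore computed by replaying the updates of $H$ at the input point, which takes polynomial time. This proves Theorem 7.

For Theorem 6, we simulate the probability oracle as Liu and Moitra (2025) do. For each prefix $x$ of positive probability, let $\hat D(1\mid x)$ be the mean of $N_0$ conditional samples. Each value is drawn when first needed and then cached. The values define a distribution $\hat D$ whose support lies in that of $D$, and which is independent of the learner's other randomness.

Coupling the two distributions bit by bit gives $\mathbb E\,\mathrm{TV}(D,\hat D)\le n/(2\sqrt{N_0})$. So for $N_0=O(n^2/\varepsilon^2)$, the distance is at most $\xi=\varepsilon/12$ with probability at least $0.95$. By Proposition 9(d), $\hat D$ is then $(4B,\eta+4\xi)$-spanned.

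Run SpanLearn-PS on $\hat D$ with parameters $4B$ and $\varepsilon/2$. Returning to $D$ changes each of $\mathrm{err}$ and $\mathrm{opt}$ by at most $\xi$. The excess error is thus at most $\eta+6\xi+\varepsilon/2=\eta+\varepsilon$. $\square$

### G Proof of Theorem 8

**(a)** Draw $B$ labeled examples from an arbitrary distribution. Their empirical distribution has rank at most $B$, so it is $(B,0)$-spanned by Proposition 9(a). Extend the labels by $+1$ outside the sample. All oracles can now be simulated exactly.

The learner outputs at most $T=\mathrm{poly}(n,1/\varepsilon)B^{1-\gamma}$ bits. Apply Hoeffding's inequality and a union bound to all such hypotheses and to $\mathcal K$. With probability $0.99$, their empirical and true errors differ by $O(\sqrt{(T+\log|\mathcal K|)/B})$.

For a suitable $B=\mathrm{poly}(n,1/\varepsilon)$, this is at most $\varepsilon$. The true excess error is then at most $3\varepsilon$.

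**(b)** Let $f^*$ be the target under the uniform distribution, and write $\mathrm{err}^*$ for the error in that problem. Let $T=\mathrm{poly}(n,1/\varepsilon)$ bound the learner's running time and output length, as well as $\log|\mathcal K|$ and $1/\varepsilon$. If $2^n\le CT^3$ for a large constant $C$, random examples reveal the whole truth table in polynomial time. So assume otherwise.

Choose independent uniform signs $\chi(y)$. Set $f=\chi f^*$ and $D\propto2+\chi$. Then $D(z\mid x)\le3\cdot2^{-(n-t)}$, so $D$ is $(3,0)$-spanned. By Hoeffding's inequality, with probability $0.99$ every $T$-bit hypothesis and every member of $\mathcal K$ satisfies
$$\mathrm{err}(h)=\tfrac14+\tfrac12\,\mathrm{err}^*(h)\pm O\big(\sqrt{T/2^n}\big).$$
A successful run on $(D,f)$ therefore has excess error $O(\varepsilon)$ for $f^*$.

We simulate the run as follows. To produce a sample, take a uniform example of $f^*$ and flip its label with probability $1/4$. Answer a query at a new point with a fair coin, and answer repeated points consistently.

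Compare this with the true run, in which $D$ is sampled by accepting a uniform $y$ with probability $(2+\chi(y))/3$. The two runs can be coupled unless a uniform draw hits an earlier point or a query hits a rejected draw. This has probability $O(T^2/2^n)$.

In both parts the success probability is at least $0.6$, and repetition with validation amplifies it. $\square$

### H Proof of Proposition 9

**(a)** A finite set of vectors spanning dimension $d$ contains a barycentric spanner. This is a set of $d$ members that express all the others with coefficients in $[-1,1]$ (Awerbuch and Kleinberg 2008). Apply this to the conditional laws at a cut. It gives $D(z\mid x)\le\sum_{i\le d}D(z\mid x^i)$ with $d\le S$. Take $\pi_t$ to be the uniform mixture of these $d$ laws.

**(b)** A graph of treewidth $k$ has a set of at most $k+1$ vertices whose removal leaves components of at most half the size. Find one by enumeration, list it first, and then list the components recursively.

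At any cut, the prefix vertices adjacent to the suffix lie in the separators along one branch of the recursion. There are at most $(k+1)(1+\log_2n)$ of them, and they determine $D(\cdot\mid x)$. The rank is thus at most $(2n)^{k+1}$, and (a) applies.

**(c)** Let $\pi_t$ be the Gibbs law of the terms contained in the suffix. The crossing terms change the numerator and the normalizer of $D(z\mid x)$ by a factor of at most $e^\beta$ each.

**(d)** Let $E_1=\{y:D'(y)>2D(y)\}$. Then $D'(E_1)\le2(D'(E_1)-D(E_1))\le2\xi$.

Let $E_2$ be the set of strings with some prefix whose $D'$-probability is less than half its $D$-probability. Splitting by the shortest such prefix gives $D'(E_2)\le D(E_2)/2$. Hence $D'(E_2)\le D(E_2)-D'(E_2)\le\xi$.

The strings that violate (1) have $D'$-mass at most $\eta+\xi$. Outside these three sets, $D'(z\mid x)\le4D(z\mid x)\le4B\pi_t(z)$ at every cut. $\square$

### I Proof of Proposition 10

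The class $\mathcal A$ is symmetric. It is convex by direct sums, and closed under products by tensor products.

Scalar matrices show that $\mathcal A$ contains constants in $[-1,1]$, parities, and $\{0,1\}$-valued conjunctions. This gives the bounds for $\pm1$-valued conjunctions and for decision trees. A DNF formula with terms $C_1,\dots,C_s$ is separated by $2\sum_iC_i-1$.

Plane rotations show that $\mathcal A$ contains every function $\cos(\omega^\top y+\omega_0)$. Every halfspace can be written as $\mathrm{sign}(a^\top y-a_0)$ with integer coefficients and $|a^\top y-a_0|<Q=2^{O(n\log n)}$ (Muroga, Toda, and Takasu 1961).

Consider the square wave on $\mathbb Z_{2Q}$ that equals $1$ on $\{0,\dots,Q-1\}$ and $-1$ elsewhere. Its Fourier coefficients vanish at even $j$. At odd $j$ they have modulus
$$\frac1{Q\sin(\pi j/2Q)}\le\frac1{\min(j,\,2Q-j)}.$$
Their sum is $O(\log Q)$. Taking real parts puts the halfspace in $O(n\log n)\,\mathcal A$.

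A Boolean function of $k$ signs is a multilinear polynomial whose coefficients have absolute sum at most $2^{k/2}$. This gives the fourth row. An intersection of halfspaces $g_1,\dots,g_k$ is separated by $\sum_ig_i-k+1$.

For a $[-1,1]$-valued function of rank at most $S$, a barycentric spanner of its rows gives $g(xz)=\sum_{i\le S}a_i(x)\,g(x^iz)$ with $|a_i|\le1$. Hence $g\in S\mathcal B$.

Finally, at every cut a member of $\mathcal A$ is an inner product of a prefix vector and a suffix vector, both of norm at most 1. By Grothendieck's inequality, such a matrix lies in $K_G$ times the convex hull of the rank-one sign matrices, where $K_G<2$. So $\mathcal A\subseteq2\mathcal B$. $\square$
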